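# How Long Can Noisy Spiking Neurons Keep Time?

Claude

*Autonomous unpublished manuscript*

## Abstract

Maass's simulations of circuits and automata by noisy spiking neurons are driven by a pacemaker whose cycle length fluctuates, so that it can drift away from real time. We study how far this drift can be removed when weights and delays can be set exactly.

Under Maass's weak assumptions alone, a network with bounded delays can keep every beat within a constant of its schedule up to any prescribed time $T$. Its size is polynomial in $T$ if the postsynaptic potentials (PSP's) are Lipschitz.

For the spike response model with bounded escape rate we determine the order of the exponent. Suppose that delays lie between a positive constant and a large fixed $\Lambda$, that PSP's and refractory thresholds are piecewise exponential polynomials, and that excitatory and inhibitory PSP's begin with the same shape. Then $T^{\Theta(1/\Lambda)}$ neurons are necessary and sufficient for a pacemaker of period $O(\Lambda)$. Thus $N$ neurons can keep time for $N^k$ cycles for any fixed $k$, whereas averaging yields about $N$ cycles. But with a fixed bound on the delays, no choice of wiring and weights does better than a polynomial. For the same piecewise shapes, a polynomial limit also holds under worst-case jitter, even if zero delays are allowed.

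## 1 Introduction

The networks of (Maass, 1996) take their rhythm from an internal pacemaker. That article points out that its construction cannot stop the cycle length from varying by up to a third of the rise time of a PSP, unless more is assumed about the neurons. Such errors do no harm inside the network. They matter as soon as its output has to stay in step with the outside world. We ask whether they have to accumulate.

We use the model of that article. The potential of neuron $v$ is
$$P_v(t)=b_v(t)+\sum_u\ \sum_{s\in F_u,\ s<t} w_{u,v}\,\varepsilon_u(t-s-\Delta_{u,v}).$$
Here $F_u$ is the set of firing times of $u$, $w_{u,v}\ge0$ is a weight, and $\Delta_{u,v}$ is a delay. The shape $\varepsilon_u$ is $\varepsilon^E\ge 0$ if $u$ is excitatory and $\varepsilon^I\le 0$ if $u$ is inhibitory. The threshold is $\Theta(t-t')\ge0$, where $t'$ is the last firing time of $v$, and it is $\Theta(0)$ before the first spike. The function $\Theta$ is infinite on $(0,\tau_{ref}]$ and bounded on $[2\tau_{ref},\infty)$. The *weak assumptions* are as follows.

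1) Each of $\varepsilon=\varepsilon^E,-\varepsilon^I$ is continuous, has bounded support, and vanishes at $0$. For some $R,\rho>0$ it is non-decreasing on $[0,R]$ and satisfies $\varepsilon(x+R/6)\ge\varepsilon(x)+\rho$ on $[0,2R/3]$.

2) If $P_v-\Theta\ge\Delta$ on an interval of length $\ell$ (up to the next spike of $v$), then $v$ fires there with probability at least $L(\Delta,\ell)$. If $P_v-\Theta\le\Delta$, it fires with probability at most $\mathcal U(\Delta,\ell)$. Both functions are non-decreasing in each argument, $\lim_{\Delta\to-\infty}\mathcal U(\Delta,\ell)=0$, and $\lim_{\Delta\to\infty}L(\Delta,R/6)>0$. These bounds hold conditionally on the past, and neurons are independent apart from their interaction through PSP's.

3) The background $b_v(t)$ stays within an arbitrarily small percentage of a chosen constant, the *bias* of $v$.

Any firing mechanism that obeys 2) is *admissible*. It may vary between neurons and over time. Our constructions use only negative biases and no shunting inhibition. In our lower bounds each $b_v$ is a constant of either sign, so that the background is not itself a clock.

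Three of our theorems need some of the following additional notions.

* Neurons have *escape noise* if they fire with intensity $f(P_v(t)-\Theta(t-t'))$, where $f\not\equiv0$ is non-decreasing, is bounded by a constant $\lambda$, and tends to $0$ at $-\infty$. This is the spike response model (Gerstner, van Hemmen, 1994) with a bounded escape rate. It satisfies 2).
* Neurons are *tame* if $\varepsilon^E$, $\varepsilon^I$ and $\Theta|_{(\tau_{ref},\infty)}$ consist of finitely many pieces of the form $\sum_j p_j(x)\exp(\alpha_jx)$, with polynomials $p_j$ and real $\alpha_j$, and $\Theta(x)=\Theta(0)$ for large $x$. This covers piecewise linear PSP's, as well as $\alpha$-functions and differences of exponentials that end in a linear piece.
* The PSP's are *matched* if $\varepsilon^E$ and $-\varepsilon^I$, each measured from its onset, are proportional on some initial interval. This holds if both begin linearly, or if $\varepsilon^I=-\varepsilon^E$.

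We choose the unit of time so that PSP's vanish outside $[0,1]$, $2\tau_{ref}\le1$, and for tame neurons $\Theta(x)=\Theta(0)$ for $x\ge1$. We fix a number $\Delta_{min}\in(0,1]$. Constants $c,C$ and those in $O(\cdot)$ depend only on $\varepsilon^E,\varepsilon^I,\Theta,L,\mathcal U,f$ and $\Delta_{min}$.

A network starts at rest and receives one external excitatory spike at time $0$. For a period $\Pi$, the *windows* are the intervals $[k\Pi-\Pi/10,\ k\Pi+\Pi/10]$ with $k\ge1$. The network *keeps time up to $T$* if its output neurons fire in every window contained in $[0,T]$, and all their spikes in $[0,T]$ lie in windows.

The classical way to improve a biological clock is to average. Coupling $N$ noisy oscillators can reduce the standard deviation of the period by a factor $\sqrt N$ (Needleman et al., 2001; Kori et al., 2012), so that the phase survives for about $N$ cycles. Averaging does nothing against a systematic bias, which 2) permits. Timers with $O(\log T)$ neurons are constructed in (Hitron, Parter, 2019), but in a model that supplies synchronous rounds.

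The closest lower bound we know of is the information-diffusion inequality of (Burak, Fiete, 2012). It bounds the diffusion in a continuous attractor network in terms of how accurately the state of that network can be estimated. Our bounds hold for every architecture and do not involve the weights. They do not follow from counting states: even for a Markov chain on $N$ binary neurons, the bound of (Aldous, Shepp, 1987) leaves room for exponential precision.

## 2 A Pacemaker without Drift under the Weak Assumptions

**Theorem 1:** *For any type of neuron that satisfies the weak assumptions there are constants $\Lambda$ and $\Pi$ with the following property. For every $T\ge2$ there is a network with delays in $[1,\Lambda]$ that keeps time up to $T$ with period $\Pi$, with probability at least $1-1/T$ under every admissible firing mechanism. If $\varepsilon^E$ and $\varepsilon^I$ are Lipschitz, the network has $T^{O(1)}$ neurons.*

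**Proof:** We may assume that $T$ is large. The network runs an inaccurate clock, measures the length of each of its cycles, and adds up the results. The clock and the NOR-gates follow (Maass, 1996). We construct them in full, since we need their exact timing.

*Pools.* Put $h=R/6$. A PSP may vanish on an initial interval shorter than $h$. We count this dead time as part of the delay, so that both PSP's are nonzero on $(0,5h]$. Counted in this way all our delays are at least $2$, so the true delays are at least $1$.

Fix $\ell\in(0,h]$ with $p:=\frac12\lim_{\Delta\to\infty}L(\Delta,\ell)>0$. In this section $\ell=h$. A *pool* consists of $K$ neurons of the same sign with identical incoming synapses and bias. It is *high* if its potentials are at least $\gamma$, and *low* if they are at most $-\gamma$. The margin $\gamma>0$ may depend on the network, but not on the run. We argue with two rules.

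(F) If a pool is high throughout $[t,t+\ell]$, at least $pK/2$ of its neurons fire in $[t-1,t+\ell]$.

(S) A pool does not fire while it is low.

We invoke these rules $O(1)$ times per pool and unit of time, on intervals of length at most $1$ that are determined by earlier spikes. Multiply all weights and biases by a large factor. Then violations of (S) become as unlikely as we wish. In (F), each neuron that has not fired in $[t-1,t)$ then fires with probability at least $p$. By the Chernoff bound, a network of $N$ neurons with $K\ge Cp^{-1}\log(NT)$ obeys both rules up to time $T$ with probability at least $1-1/(2T)$.

Refractoriness bounds the number of spikes per unit of time. Hence the excitation of each neuron has an a priori bound, and inhibitory weights can be chosen to override it.

*Relays and vetoes.* Suppose that an excitatory pool $X$ fires a volley that has its first spike at time $s$ and is contained in $[s,s+b]$.

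A *relay* of $X$ with delay $\delta$ is a pool with negative bias and synapses of delay $\delta$ from all of $X$. The weights are so large that a single EPSP of age in $[\ell,2\ell]$ makes the relay high. By (F) and (S), the relay fires at least $pK/2$ spikes. The first lies in $[s+\delta,s+\delta+2\ell]$, and all lie in $[s+\delta,s+\delta+b+1]$. If $X$ is silent, so is the relay.

For $4\le\alpha\le\beta$, the *veto* $V(\alpha,\beta)$ from $X$ to a target pool consists of inhibitory relays $Y_i$ of $X$ with delay $2$, for $0\le i\le\lceil(\beta-\alpha)/h\rceil$. The relay $Y_i$ projects to the target with delay $\alpha-2+ih$ and large weights. The IPSP of its first spike is bounded away from $0$ on $s+\alpha+ih+[3\ell,5h]$. Therefore:

(V) The veto keeps the target low throughout $[s+\alpha+3\ell,\ s+\beta]$. It has no effect outside $[s+\alpha,\ s+\beta+b+3]$, and none at all if $X$ is silent.

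The first statement uses only the first spike of $X$.

*The clock.* The network works in rounds $n=0,1,2,\dots$. It has two halves, one for even and one for odd rounds. Each half has an excitatory clock pool. This pool is a relay of the other clock pool with a large integer delay $\tau$, and it receives a veto $V(4,6)$ from itself. The external spike triggers the even clock pool with delay $2$.

Let $t_n$ be the time of the first clock spike of round $n$. Then $t_0\in[2,3]$. By induction, volley $n$ lies in $[t_n,t_n+5]$ and
$$\tau\le t_n-t_{n-1}\le\tau+2\ell. \tag{1}$$
Indeed, the excitation from volley $n-1$ ends by time $t_n+6$, and the veto covers $[t_n+5,t_n+6]$.

*Gates.* A *signal at position $\delta$* is an excitatory pool whose spikes in round $n$ all lie in $t_n+\delta+[0,30]$. Its value is $1$ if it fires at all, and $0$ otherwise.

A *gate at position $\delta'$* is a relay of the clock with delay $\delta'$ that receives a veto $V(\delta'-\delta-31,\ \delta'-\delta+7)$ from each of its input signals. Here $\delta\le\delta'-35$ is the position of the input. An input from the preceding round counts as having position $\delta-\tau$. The excitation of the gate is confined to $t_n+\delta'+[0,6]$. By (1) and (V), the veto from any input of value $1$ covers this interval. So an excitatory gate is a signal whose value is the NOR of its inputs.

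In each round we can thus evaluate any boolean circuit of unbounded fan-in, with $O(1)$ time per layer and $O(1)$ pools per wire. We keep all positions in $[100,\tau-100]$. Then all delays are at most $2\tau$, and rounds $n$ and $n+2$ do not interfere. We represent a number by one signal for each of its possible values. Any function of $O(1)$ such numbers has a circuit of constant depth and polynomial size.

*From measurements to beats.* Suppose that each round $n\ge1$ before time $T$ produces a multiple $\kappa_n$ of $1/Q$, for a fixed integer $Q$, such that
$$|\kappa_n-\tau|\le10\qquad\text{and}\qquad\Big|\sum_{i=1}^n\kappa_i-(t_n-t_0)\Big|\le10. \tag{2}$$
Put $\Pi=50\tau$. With $O(1)$ further layers and $(Q\tau)^{O(1)}$ pools, the network maintains $\sum_{i\le n}\kappa_i$ modulo $\Pi$. It recognizes round $0$ by the absence of a stored value. An output gate fires in exactly those rounds $n\ge1$ in which the sum reaches or passes a new multiple $k\Pi$. Its spikes then lie in $[k\Pi-10,\ k\Pi+2\tau+23]$, which is inside the $k$-th window. Hence it suffices to achieve (2).

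*Measuring a round.* Give each half a *reference pool*, which is a relay of its clock with delay $\delta_0$. One reference pool is excitatory and the other inhibitory. Let $m_n$ be the mean time of the reference spikes in round $n$, so that $m_n-t_n-\delta_0\in[0,6]$. We will measure $m_n-m_{n-1}$ with error $O(\eta)$, where $\eta=1/Q$. These differences telescope, so (2) follows for $Q=\lceil CT\rceil$.

The obstacle is that a neuron is only guaranteed to respond to a potential that persists for time $R/6$. We therefore have to convert a small time difference into an almost constant potential, using two unrelated PSP shapes.

A *detector* at position $\delta\ge\delta_0+2$ is an excitatory pool with bias $-\theta<0$. Write $u=t-t_n-\delta$. It receives a synapse from each reference neuron, with delay $\delta-\delta_0+1+\xi$, plus $\tau$ if that neuron belongs to the preceding round. The number $\xi\in[0,30]$ depends on the reference neuron and the detector. The PSP of a reference spike then begins at $u=x+\xi$, where $x\in[0,7]$ does not depend on $\xi$. Let $\bar x_E,\bar x_I$ be the means of $x$ over the excitatory and the inhibitory volley. Then
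$$\bar x_I-\bar x_E=\pm(m_n-m_{n-1}-\tau),$$
with a sign that depends only on the parity of $n$.

The input from the reference pools vanishes outside $u\in[0,38]$. Add the vetoes $V(\delta-1,\delta+8)$ and $V(\delta+20,\delta+38)$ from the clock. The detector can now fire only for $u\in[8,21]$, so it is a signal, and no veto acts on $[16,20]$. It fires if its input exceeds $\theta+\eta$ throughout $[8,30]$. It is silent if its input stays below $\theta-\eta$ there.

Let $g_E,g_I$ be affine functions with bounded coefficients that are non-negative on $[0,30]$. Give an excitatory synapse the weight $30\,g_E(\xi)/(K\int\varepsilon^E)$, and an inhibitory one the weight $30\,g_I(\xi)/(K\int|\varepsilon^I|)$. Let $\mu_E,\mu_I\in[0,1]$ be the centroids of the two PSP's. Let $\nu_EK$ and $\nu_IK$ be the numbers of spikes in the two volleys. Then $\nu_E,\nu_I\in[p/2,B]$, where the integer constant $B$ bounds the number of spikes per neuron.

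Fix the two volleys, and choose the numbers $\xi$ independently and uniformly. For $u\in[8,30]$ the expected input is exactly
$$\Psi(u)=\nu_E\,g_E(u-\bar x_E-\mu_E)-\nu_I\,g_I(u-\bar x_I-\mu_I).$$

Assume for now that the PSP's are Lipschitz. The input is a sum of $2K$ independent terms of size $O(1/K)$. Both the input and $\Psi$ change by $O(\eta)$ if $u$ and all spike times move by at most $\eta$. Take $K\ge\eta^{-3}$. Hoeffding's inequality on an $\eta$-grid of values $u$ shows that, with probability at least $0.9$, the input is $\Psi+O(\eta)$ on all of $[8,30]$. Call the detector *accurate* in that case.

Among $M$ independently wired detectors, at least two thirds are accurate, except with probability $\exp(-cM)$. After rounding spike times to multiples of $\eta$, there are only $(C/\eta)^{CK}$ pairs of volleys. So for some $M=O(K\log(1/\eta))$ there is one fixed wiring in which, for *every* pair of volleys, two thirds of the detectors are accurate.

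By (Ajtai, 1983) there are circuits of constant depth and polynomial size that output $1$ if at least two thirds of their inputs are $1$, and $0$ if at most one third are. Apply such a circuit to the $M$ detectors, and do this for every positive multiple $\theta$ of $\eta$ up to a large constant. If $\Psi$ is within $O(\eta)$ of a bounded constant $\psi\ge0$ on $[8,30]$, then the largest $\theta$ with answer $1$ (or $0$ if there is none) is $\psi+O(\eta)$. We take three such readings.

1. With $g_E=1$ and $g_I=0$ we obtain $a=\nu_E+O(\eta)$.
2. With $g_E=B/a$ and $g_I=1$ we have $\Psi=B-\nu_I+O(\eta)$, and obtain $b=\nu_I+O(\eta)$.
3. With $g_E(\xi)=(\xi+9)/a$ and $g_I(\xi)=\xi/b$ the slopes cancel, and $\Psi=9+\mu_I-\mu_E+\bar x_I-\bar x_E+O(\eta)$. This yields $\kappa_n=m_n-m_{n-1}+O(\eta)$.

Since weights cannot depend on the run, we build the detectors of steps 2 and 3 for all multiples $a,b$ of $\eta$ in $[p/4,2B]$, and let gates select the relevant answers. The total depth is constant, so $\tau$ is constant. The size is $Q^{O(1)}$.

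If the PSP's are merely continuous, they are uniformly continuous. The same argument then works with finer grids for $u$ and for the spike times, and with larger $K$ and $M$. ∎

## 3 Arbitrary Polynomial Precision via Error Feedback

In the preceding construction, each additional digit of precision multiplies the number of detectors. With escape noise one can pay for it with longer delays instead.

**Theorem 2:** *For tame neurons with escape noise and matched PSP's there is a constant $C$ with the following property. For every fixed $\Lambda\ge C$ and all sufficiently large $T$, some network of at most $T^{C/\Lambda}$ neurons with delays in $[1,\Lambda]$ keeps time up to $T$ with probability at least $1-1/T$. Its period $\Pi\le25\Lambda$ does not depend on $T$.*

**Proof:** The phase is stored in a sum of PSP's. Each round copies this waveform in $J$ stages, and each stage corrects the error left by the earlier ones, including the error caused by their own noise. The principle is borrowed from error-feedback analog-to-digital converters (Inose, Yasuda, 1963). Exact cancellation of initial PSP segments is used for analog computation in (Maass, 1997).

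*A space of waveforms.* After rescaling the inhibitory weights, $\varepsilon^E=-\varepsilon^I=e$ on an interval $[0,10\sigma]\subseteq[0,5h]$, where $e$ is an exponential polynomial and $1/\sigma$ is an integer. Being analytic, non-decreasing and non-constant there, $e$ is strictly increasing on this interval.

Let $\mathcal E$ be the span of all translates of $e$, with the maximum norm on $[0,10\sigma]$. It has finite dimension $r$. Differentiation and translations by at most $1$ are uniformly bounded operators on $\mathcal E$. By analyticity, a linear functional that vanishes on $e(\cdot-x)$ for all $x\in[0,\sigma]$ vanishes on $\mathcal E$. So $\mathcal E$ has a basis $e(\cdot-x_1),\dots,e(\cdot-x_r)$ with $x_i\in[0,\sigma]$. Likewise there are points $u_1,\dots,u_r\in[5\sigma,6\sigma]$ such that an element of $\mathcal E$ is determined by its values at these points.

Fix $J\ge1$. Put $q=\lceil T^{2/J}\rceil$ and $\ell=1/(C_1q)$ for a large constant $C_1$. We use the clock and the gates of section 2 with this $\ell$. For escape noise $p=\Omega(\ell)$, so $K=O(q\log T)$ suffices. The symbol $o(1)$ refers to $T\to\infty$.

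*Markers.* A *marker* at position $\delta$ is an excitatory or inhibitory gate with an additional veto $V(\delta+2\ell,\delta+6)$ from the clock. If all its inputs are $0$, it fires by (F). Its spikes lie at times $t_n+\delta+\xi$ with $\xi\in[0,5\ell]$. Their number $a$ is its *count*. As the firing intensity is at most $\lambda$, the Chernoff bound shows that all counts up to time $T$ are at most some $\Gamma=O(\log T)$, except with probability $1/(2T)$.

Each marker is assigned an offset $x\in[0,\sigma]$ and a coefficient $c$, which is positive for excitatory and negative for inhibitory markers. The *waveform* of a marker that fires is
$$F=\frac ca\sum_\xi e(\cdot-x-\xi)\in\mathcal E,\qquad\text{so that}\qquad\|F-c\,e(\cdot-x)\|=O(|c|\ell). \tag{3}$$

*Probes.* A *probe* at a later position $\delta^*$ is an excitatory pool with bias $-\theta<0$. Write $u=t-t_n-\delta^*$. It reads a marker of the current round through synapses of weight $|c|/a$ and delay $\delta^*-\delta+x$. For markers of the preceding round the delay is longer by some $\kappa\in\{\tau,\tau+\sigma\}$. We explain below how the weights can depend on $a$ and the delays on $\kappa$.

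For $u\in[4\sigma,7\sigma]$ all these PSP's are in their initial segments. A current marker therefore contributes exactly $F(u)$. A marker of the preceding round contributes exactly $F(u+\zeta)$, where $\zeta=t_n-t_{n-1}-\kappa\in[-\sigma,2\ell]$. All contributions vanish outside $u\in[-1,2]$.

We mask the probe so that it sees only a short interval around one point $u_i$. The veto $V(\delta^*+u_i+\ell,\ \delta^*+2)$ from the clock has no effect before $u_i+\ell$, and keeps the probe low on $[u_i+4\ell,2]$.

For the other side, let $z$ be the right end of the support of $\varepsilon^I$. By tameness, $\varepsilon^I\ne0$ on $(z-4w,z)$ for some constant $w>0$. Take an inhibitory marker without inputs, delayed so that the IPSP of a spike with $\xi=0$ would end at $u'$. Its inhibition is bounded away from $0$ on $[u'-2w,u'-\ell]$ and vanishes after $u'+5\ell$. We use $O(1)$ such markers with large weights, for $u'=u_i-5\ell-jw$ and $j=0,1,2,\dots$. They keep the probe low on $[-1,u_i-6\ell]$ and have no effect after $u_i$.

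So the probe is a signal. It can fire only for $|u-u_i|\le6\ell$, and it is unmasked on $[u_i,u_i+\ell]$.

*Reading a waveform.* Suppose that the input of the probe on $[4\sigma,7\sigma]$ is some $Z\in\mathcal E$ with $\|Z\|\le S$, for a known $S$. Then $Z$ varies by only $O(\ell S)$ over $|u-u_i|\le6\ell$. This holds even if $Z$ is a sum of much larger terms, which is the reason for working in $\mathcal E$. If $Z(u_i)\ge0$, then $O(1/\ell)$ probes with $\theta=\ell S,2\ell S,\dots$ determine $Z(u_i)$ up to $O(\ell S)$.

To handle both signs, let the probes also read an auxiliary excitatory marker without inputs, with offset $0$ and coefficient $2S/e(5\sigma)$. By (3) this makes the input at $u_i$ positive, by adding an amount that is known up to $O(\ell S)$.

*Counts.* Read an excitatory marker through weights $1$. The value at $u_1$ is $a\,(e(u_1-x)+O(\ell))$, and we obtain it with error $O(\ell\Gamma)=o(1)$. Since $e(u_1-x)\ge e(4\sigma)>0$, this determines $a$ exactly. Once the auxiliary marker has been counted, inhibitory markers can be counted in the same way.

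The markers read by a probe will form $O(J)$ families, in each of which at most one marker fires per round. We build a separate set of probes for both values of $\kappa$ and for each of the $\Gamma^{O(J)}$ ways to guess one count per family. A circuit of constant depth selects the answers that belong to the true counts and the desired $\kappa$.

*The invariant.* In round $0$ the network fires one marker with offset $0$ and coefficient $1$. Its waveform is $F_0=e+O(\ell)$. For $n\ge1$, let $F_n$ be the sum of the waveforms produced by the $J$ stages described below. Put $D_n=t_n-t_0-\sum_{i=1}^n\kappa_i$. We show by induction on $n\le T$ that
$$|D_n|\le\sigma\qquad\text{and}\qquad\big\|(-1)^nF_n(\cdot-D_n)-F_0\big\|\le Cnq^{-J}. \tag{4}$$
This is clear for $n=0$. Assume (4) for $n-1$. Since $Tq^{-J}\le1/T$, we have
$$F_{n-1}=(-1)^{n-1}e(\cdot+D_{n-1})+o(1). \tag{5}$$
In particular $\|F_{n-1}(\cdot+\zeta)\|\le A$ for all $|\zeta|\le\sigma$, where $A$ depends only on $e$ and $\sigma$.

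Round $n$ first reads $F_{n-1}$ at $u_1$ with $\kappa=\tau$, so that $\zeta=O(\ell)$. By (5) it obtains $e(u_1+D_{n-1})+o(1)$. As $e$ is strictly increasing, this gives an estimate of $D_{n-1}$ with error at most $\sigma/4$. Set $\kappa_n=\tau+\sigma$ if the estimate is at least $\sigma/2$, and $\kappa_n=\tau$ otherwise. Put $\zeta_n=t_n-t_{n-1}-\kappa_n$. By (1), $D_n=D_{n-1}+\zeta_n$ lies in $[-3\sigma/4,\,2\ell]$ in the first case and in $[-\sigma,\,3\sigma/4+2\ell]$ in the second. So $|D_n|\le\sigma$.

*The stages.* From now on the round uses the probes with $\kappa=\kappa_n$. Let $Z_j$ be the sum of $F_{n-1}(\cdot+\zeta_n)$ and the waveforms produced by stages $1,\dots,j$. We claim that $\|Z_j\|\le S_j:=Aq^{-j}$. This holds for $j=0$.

Stage $j+1$ reads $Z_j$ at $u_1,\dots,u_r$. By table look-up it finds multiples $c_1,\dots,c_r$ of $\ell S_j$, each of size $O(S_j)$, with
$$\Big\|Z_j+\sum_ic_i\,e(\cdot-x_i)\Big\|=O(\ell S_j).$$
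For each $i$ the stage has a family of $O(1/\ell)$ markers with offset $x_i$, one for each possible nonzero coefficient. It fires the one with coefficient $c_i$. By (3), $\|Z_{j+1}\|=O(\ell S_j)$. This is at most $S_{j+1}$ if $C_1$ is large enough, which proves the claim.

Finally,
$$Z_J(\cdot-D_n)=F_{n-1}(\cdot-D_{n-1})+F_n(\cdot-D_n)$$
has norm $O(q^{-J})$. This completes the induction for (4), and (4) implies (2).

Each stage has constant depth, so we can take $\tau=C_2J$ for an integer constant $C_2$. The network has $q^{O(1)}(\log T)^{O(J)}$ neurons. With $J=\lfloor\Lambda/(2C_2)\rfloor$ all delays are at most $\Lambda$, the period is $50\tau\le25\Lambda$, and the size is at most $T^{C/\Lambda}$ for large $T$. ∎

## 4 Lower Bounds for Arbitrary Networks

The next theorem says that after polynomially many cycles, even an observer who sees all later spikes cannot tell two nearby times apart.

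**Theorem 3:** *Consider any network of $N$ tame neurons with escape noise, with arbitrary weights and biases, and with delays in $[\Delta_{min},\Lambda]$, where $\Lambda\ge1$. Let $\mathcal L_t$ be the law of all spikes after time $t$, with times measured from $t$. Then for all $s,t>0$,*
$$d_{TV}(\mathcal L_t,\mathcal L_{t+s})\le\frac{(1+s)\,(2N\Lambda)^{C\Lambda}}{\sqrt t}.$$
*In particular, if the network keeps time up to $T$ with period $\Pi$ and probability at least $2/3$, then $T\le(1+\Pi)^2(2N\Lambda)^{O(\Lambda)}$.*

**Proof:** We first show that the network cannot reliably notice a very short pause. Then we let such pauses add up.

Put $\omega=\min(\Delta_{min},\tau_{ref})$, $d=\lceil(\Lambda+1)/\omega\rceil$ and $H=d\omega$. The *state* at time $t$ lists the spikes in $(t-H,t]$, including the external one, by their neurons and ages. Older spikes have no influence. So the state is a time-homogeneous Markov process. Let $\Phi_t$ be its transition kernels.

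*Step 1. There is a number $\eta_0\ge(2N\Lambda)^{-O(\Lambda)}$ such that for every state $x$ and every $\eta\in(0,\eta_0]$,*
$$d_{TV}\big(\Phi_{H+1}(x,\cdot),\ \Phi_{H+1+\eta}(x,\cdot)\big)\le1/2. \tag{6}$$

Let $x^y$ be the state obtained from $x$ by ageing all its spikes by $y$. For $i=0,\dots,m$, let $Q_i=\Phi_H(x^{i\eta},\cdot)$. This is the law of the spikes in $(0,H]$ when the network starts from $x^{i\eta}$. We bound $\sum_i\|Q_{i+1}-Q_i\|_1$ independently of $m$ and $\eta$.

Cut $(0,H]$ into $d$ slots of length $\omega$. In one slot each neuron fires at most once, and no spike affects another neuron. Let $z_k$ be the outcome of slot $k$, which gives for each neuron either a firing time or "no spike". Given $y$ and $z_1,\dots,z_{k-1}$, the neurons behave independently in slot $k$. Until it fires, neuron $v$ has a deterministic intensity $\lambda_v(t,y)\in[0,\lambda]$.

Fix $t$ in this slot and vary $y$. Then $P_v-\Theta$ is a constant plus a linear combination of $O(Nd)$ translates of $\varepsilon^E$, $\varepsilon^I$ and $\Theta$. It has $O(Nd)$ pieces, each equal to $-\infty$ or to a member of a fixed finite-dimensional space of real exponential polynomials. By Rolle's theorem, a nonzero function $\sum_jp_j(y)\exp(\alpha_jy)$ has fewer than $\sum_j(1+\deg p_j)$ real zeros. Applying this to derivatives shows that $P_v-\Theta$ has $O(Nd)$ intervals of monotonicity. As $f$ is monotone and bounded, $y\mapsto\lambda_v(t,y)$ has total variation $O(Nd)$, *whatever the weights are*.

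Let $q_k(i)=q_k(z_k\mid z_1,\dots,z_{k-1};\,i)$ be the conditional density of $z_k$ under $Q_i$. For each neuron the reference measure is Lebesgue measure on the slot plus a unit mass on "no spike". Generate the spikes for $i$ and $i+1$ by thinning the same Poisson processes. This coupling gives
$$\int|q_k(i+1)-q_k(i)|\,dz_k\le2\sum_v\int_{\text{slot }k}\big|\lambda_v(t,(i+1)\eta)-\lambda_v(t,i\eta)\big|\,dt.$$
Summed over $i$, the right side is $O(N^2d)$.

For a sequence $g(0),\dots,g(m)$ put $\|g\|_*=|g(0)|+\sum_i|g(i+1)-g(i)|$. We have shown that for some $W=O(N^2d)$,
$$\int\|q_k\|_*\,dz_k\le W\qquad\text{for all }z_1,\dots,z_{k-1}.$$
The norm $\|g\|_*$ is the $\ell_1$-norm of the coefficients of $g$ in the basis of step sequences $\mathbf 1[i\ge j]$. A product of two step sequences is a step sequence, so this norm is submultiplicative. Integrating over $z_d,z_{d-1},\dots,z_1$ in this order, we obtain
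$$\sum_{i<m}\|Q_{i+1}-Q_i\|_1\le\int\Big\|\prod_kq_k\Big\|_*dz\le\int\prod_k\|q_k\|_*\,dz\le W^d.$$

Take $m=\lceil2W^d\rceil$ and $\eta_0=1/(8m(1+N\lambda))$. Then $d_{TV}(Q_i,Q_{i+1})\le1/4$ for some $i<m$. For every $j\le m$, the probability of any spike in $(0,j\eta]$ is at most $N\lambda j\eta\le1/8$. Without such a spike, the state at time $j\eta$ is $x^{j\eta}$. Hence $d_{TV}(\Phi_{H+j\eta}(x,\cdot),Q_j)\le1/8$, and therefore
$$d_{TV}\big(\Phi_{H+i\eta}(x,\cdot),\ \Phi_{H+(i+1)\eta}(x,\cdot)\big)\le1/2.$$
Applying the kernel $\Phi_{1-i\eta}$ to both measures yields (6).

*Step 2. Adding up the pauses.* This is a quantitative form of the zero-two law (Ornstein, Sucheston, 1970), proved by the usual random walk coupling (Lindvall, 1992).

Put $j=\lceil s/\eta_0\rceil$ and $\eta=s/j$. By (6) there are probability kernels $G,G_0,G_1$ with
$$\Phi_{H+1+b\eta}=\tfrac12G+\tfrac12G_b\qquad(b=0,1).$$
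Starting from the initial state $Y_0$, generate states $Y_n$ and bits $b_n,b_n'$ as follows. With probability $1/2$, draw $Y_n$ from $G(Y_{n-1},\cdot)$ and let $b_n,b'_n$ be independent fair bits. Otherwise let $b_n=b_n'$ be one fair bit and draw $Y_n$ from $G_{b_n}(Y_{n-1},\cdot)$.

Given the past and $b_n$, the state $Y_n$ has law $\Phi_{H+1+b_n\eta}(Y_{n-1},\cdot)$. The same holds with $b'_n$ in place of $b_n$. Put $a_n=\sum_{i\le n}(H+1+b_i\eta)$, and define $a'_n$ likewise. For any measurable function $\varphi$ from states to $[0,1]$, it follows that
$$(\Phi_{t-a_n}\varphi)(Y_n)\qquad\text{and}\qquad(\Phi_{t+s-a'_n}\varphi)(Y_n)$$
are martingales for $n\le n^*:=\lfloor t/(H+2)\rfloor$. They coincide when $a'_n-a_n=s$.

Now $(a'_n-a_n)/\eta$ is a lazy random walk that moves by $+1$ and by $-1$ with probability $1/8$ each. By the reflection principle it fails to reach $j$ within $n^*$ steps with probability $O(j/\sqrt{n^*+1})$. Optional stopping gives
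$$|\Phi_t\varphi(Y_0)-\Phi_{t+s}\varphi(Y_0)|=O\Big((1+s/\eta_0)\sqrt{(H+2)/t}\Big).$$
By the Markov property, this proves the first assertion.

For the second we may assume $T\ge4\Pi$. Let $k$ be maximal with $k\Pi+2\Pi/3\le T$, and put $t=k\Pi-\Pi/6\ge T/2$. The event that an output neuron fires within time $\Pi/3$ has probability at least $2/3$ under $\mathcal L_t$, and at most $1/3$ under $\mathcal L_{t+\Pi/2}$. Now apply the first assertion. ∎

Theorems 2 and 3 together determine the order of the exponent.

**Corollary 4:** *For tame neurons with escape noise and matched PSP's there are constants $c,C>0$ such that the following holds for every fixed $\Lambda\ge C$ and all sufficiently large $T$. The smallest network with delays in $[\Delta_{min},\Lambda]$ that keeps time up to $T$, with some period at most $25\Lambda$ and probability at least $2/3$, has between $T^{c/\Lambda}$ and $T^{C/\Lambda}$ neurons.*

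Under worst-case noise the lower bound needs no minimal delay. The next theorem applies, for example, to neurons that never fail and never fire spontaneously, but may hesitate for up to $R/6$.

**Theorem 5:** *Suppose that $L(\Delta,\ell)=0$ whenever $\Delta\le0$ or $\ell<R/6$, and that $\mathcal U(\Delta,\ell)=1$ whenever $\Delta>0$. Consider a network of $N$ tame neurons with delays in $[0,\Lambda]$, where $\Lambda\ge1$. If it keeps time up to $T$ with period $\Pi$ and positive probability under every admissible firing mechanism, then $T\le(1+\Pi)(2N\Lambda)^{O(\Lambda)}$.*

**Proof:** We use a shifting argument in the spirit of (Lundelius, Lynch, 1984). Put $\omega=R/12$ and $d=\lceil(\Lambda+1)/\omega\rceil$. Form a grid of times, beginning at $0$, from blocks $0,1,2,\dots$. Each block has $d+1$ points with spacing $\omega$. The gap before block $n$ is some $y_n\in[\omega/2,\omega]$.

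Let each neuron fire at exactly those grid points where its potential exceeds its threshold. This mechanism is admissible and deterministic. So the network keeps time for every choice of the $y_n$.

A block spans at least $\Lambda+1$ time units. Hence the firing pattern in block $n$ depends only on $y_n$ and the pattern in block $n-1$. Fix the latter. Once the pattern at the first $i$ points of block $n$ is also fixed, the decision of a neuron at the next point changes $O(Nd)$ times as $y_n$ varies, by the bound on zeros used above. Refining point by point, we partition the range of $y_n$ into at most $M=(CN^2d)^{d+1}$ intervals, on each of which the pattern in block $n$ is constant. Let $I_n$ be one of length at least $\omega/(2M)$.

Choose $I_1,I_2,\dots$ inductively in this way. Then all sequences with $y_n\in I_n$ produce the same firing pattern on the grid.

We may assume $T\ge10\Pi$. Fix one such sequence, and an output spike in a window centred in $[T/2,\,T-\Pi]$. This spike lies in a block $n\ge cT/\Lambda-1$. As $y_1,\dots,y_n$ vary continuously in their intervals, it sweeps out an interval of length at least $n\omega/(2M)$. It cannot leave its window, so $n\omega/(2M)\le\Pi/5$. ∎

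## 5 Conclusion

Our constructions are existence proofs. They use large and finely tuned weights, and they rely on the exact delays that the model provides. The lower bounds grant the network the same resources.

a) The fluctuations of the pacemaker in (Maass, 1996) need not accumulate. By Theorem 1 this requires no assumption beyond those of that article.

b) Keeping time is exponentially more expensive than keeping a bit. With the gates of section 2, $O(\log T)$ neurons run any fixed automaton up to time $T$ at the pace of their own clock. But an automaton that must report on an external schedule whether a silent input has even length is a pacemaker. In the settings of Theorems 3 and 5, with fixed $\Lambda$ and a fixed schedule, it needs $T^{\Omega(1/\Lambda)}$ neurons.

c) The $\sqrt N$ law for averaging oscillators is not a limit for spiking networks. In the setting of Corollary 4, $N$ neurons keep time for $N^{\Theta(\Lambda)}$ cycles. The exponent reflects how often a network can react to a spike before that spike is forgotten.

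d) Two gaps remain. The constants $c$ and $C$ in Corollary 4 do not match. Under worst-case noise, Theorems 1 and 5 give polynomial bounds on both sides, but we have not shown that the exponent in Theorem 1 can be made to decrease with $\Lambda$.
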